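# Minimax covariance estimation using pivoted triangular decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns estimation of a $p\times p$ normal covariance matrix under the Stein loss, with $n\ge p\ge2$ degrees of freedom. The James–Stein estimator, and the estimators invariant under the commutator subgroup of the triangular group, require an order of the variables fixed in advance. We show that the order can be chosen from the same data. Computed from the Cholesky decomposition with complete pivoting, the James–Stein estimator remains minimax, and its risk becomes strictly smaller at every covariance matrix. The same holds for greedy pivoting over any compact spanning set of linear combinations, which covers ordinary, sparse and nonnegative principal components. If pivots are drawn with probabilities proportional to the $\beta$th power of the residual variances, the estimator is minimax if and only if $\beta\ge0$. A related pivoting rule gives, at every confidence level, a region with the same volume as the best triangular-invariant confidence region and strictly larger coverage everywhere.

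*AMS subject classifications:* primary 62C20, 62H12; secondary 62F25.

*Keywords:* Cholesky decomposition; Commutator subgroup; Confidence region; Pivoting; Stein's loss; Wishart distribution.

## 1. Introduction

Suppose that $S$ has the Wishart distribution $W_p(n,\Sigma)$, where $n\ge p\ge2$ and $\Sigma$ is an unknown positive definite matrix. An estimator $\delta$ of $\Sigma$ is judged by its risk $R(\delta,\Sigma)=E[L(\delta,\Sigma)]$ under the Stein loss

$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p. \tag{1.1}$$

Put $m_i=n+p-2i+1$ and $d_i=1/m_i$, so that $d_1<\dots<d_p$. Let $\mathcal T^+$ be the group of lower triangular matrices with positive diagonal, and write $S=TT^t$ with $T\in\mathcal T^+$. James and Stein [8] showed that $\delta^{JS}=T\operatorname{diag}(d_1,\dots,d_p)T^t$ is minimax, with constant risk

$$R_0=\sum_{i=1}^p\{\log m_i-E\log\chi^2_{n-i+1}\}.$$

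See [16,17] for proofs by least favorable priors. Tsukuma [16] weakened the invariance to the commutator subgroup $\mathcal T^{(1)}$ of unit lower triangular matrices. He used the $LDL^t$ decomposition to find $\mathcal T^{(1)}$-invariant improvements on $\delta^{JS}$.

All these estimators depend on the order of the variables. One remedy is to average over orders or rotations generated independently of the data. For $\delta^{JS}$ this preserves minimaxity by convexity [14]; see [9] for such averaging in sparse estimation. Another remedy is to select the order from the data [12]. Numerical analysis offers a standard rule, *complete pivoting*, which eliminates at each step the variable with the largest residual variance [5]. Besson [1] used it to construct a regularized estimator when $n<p$.

Selection, however, destroys both the invariance and the Bartlett distribution on which the exact theory rests. The closest exact result is due to Stein [13] and Dey and Srinivasan [4], who attach the weights $d_i$ to the ordered sample eigenvalues. Their proof uses the calculus of orthogonally invariant estimators. To our knowledge, no minimaxity theorem has been available for a data-dependent order of the variables.

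This paper gives such a theorem for a wide class of selection rules, including one that produces the Stein–Dey–Srinivasan estimator. The argument starts from the joint density of the $LDL^t$ factors in [16]. Given the factor lying in the commutator subgroup, the pivots are independent scaled chi-square variables. We show that greedy selection truncates certain sums of these variables *from below*, so that every boundary term in the risk has the favorable sign. Conditioning to obtain a truncated distribution is familiar in selective inference [10]. Boundary terms caused by selection also occur in the study of degrees of freedom [15].

Section 2 defines the pivoting rules, and Section 3 proves minimaxity and strict dominance. Section 4 gives a further improvement for $p\ge3$. It also shows that complete pivoting lowers the risk at $\Sigma=I$ by at least a constant times $p^2/n^{3/2}$, whereas no $\mathcal T^{(1)}$-invariant estimator gains more than $2+\log(2p-1)$ at any $\Sigma$. Section 5 treats confidence regions, and Section 6 contains remarks and open problems.

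## 2. Pivoted estimators and stable rules

Let $A$ be a nonsingular matrix with rows $a_1^t,\dots,a_p^t$. Elimination of $S$ along $A$ is the recursion $S_1=S$ and

$$t_k=a_k^tS_ka_k,\qquad u_k=S_ka_k/t_k,\qquad S_{k+1}=S_k-t_ku_ku_k^t. \tag{2.1}$$

Then $S_k=\sum_{i\ge k}t_iu_iu_i^t$. Its kernel is the span of $a_1,\dots,a_{k-1}$, and $a^tS_ka$ is the minimum of $(a-f)^tS(a-f)$ over $f$ in that span. The $LDL^t$ decomposition of $ASA^t$ is $T_1T_0T_1^t$, where

$$T_1=A(u_1,\dots,u_p)\in\mathcal T^{(1)},\qquad T_0=\operatorname{diag}(t_1,\dots,t_p).$$

A *pivoting rule* $\hat A$ assigns a nonsingular matrix $\hat A(S)$ to each $S$. With $t=(t_1,\dots,t_p)$ and the $u_i$ computed along $\hat A(S)$, we consider

$$\delta^\psi_{\hat A}=\sum_{i=1}^p\psi_i(t)\,t_iu_iu_i^t,\qquad \delta^{JS}_{\hat A}=\sum_{i=1}^pd_i\,t_iu_iu_i^t, \tag{2.2}$$

where the $\psi_i$ are positive functions. For $\hat A\equiv I$, these are the class studied in [16] and the estimator $\delta^{JS}$.

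For $\lambda\in(0,\infty)^p$, write $S[A,\lambda]=\sum_i\lambda_it_iu_iu_i^t$, with $t_i,u_i$ computed along $A$. This operation rescales the pivots and leaves $T_1$ unchanged.

**Definition 2.1.** A rule $\hat A$ is *stable* if it is measurable, takes finitely many values, and satisfies

$$\hat A\big(S[\hat A(S),\lambda]\big)=\hat A(S)\quad\text{whenever }\lambda_1\ge\dots\ge\lambda_p>0. \tag{2.3}$$

A rule is *weakly stable* if its pivots $t_i$ and matrices $t_iu_iu_i^t$ are, for almost every $S$, the limits of those of a sequence of stable rules.

Stability says that a choice is not changed by making the leading pivots relatively larger. To describe two families of examples, let $t_i(A,S)$ be the $i$th pivot of $S$ along $A$, let $A_k$ consist of the first $k$ rows of $A$, and put

$$v(A,S)=\sum_{i=1}^p(p+1-2i)\log t_i(A,S)=2\sum_{k=1}^{p-1}\log|A_kSA_k^t|-(p-1)\log|ASA^t|. \tag{2.4}$$

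Ties in a finite set are broken by a fixed enumeration. Inequalities between symmetric matrices refer to the positive semidefinite order.

**Lemma 2.1.** *The following rules are stable.*

(i) *Given a finite set $\mathcal V$ spanning $\mathbb R^p$ and weights $w_k(a)>0$, choose $a_k\in\mathcal V$ at step $k$ to maximize $w_k(a)\,a^tS_ka$.*

(ii) *Given a finite set $\mathcal A$ of nonsingular matrices, choose $A\in\mathcal A$ to maximize $v(A,S)$.*

**Proof.** Let $A=\hat A(S)$ and $S'=S[A,\lambda]$, with $\lambda$ as in (2.3).

In (i) each maximum is positive, so the chosen vectors are linearly independent. If the first $k-1$ choices for $S'$ and $S$ agree, then

$$S_k'=\sum_{i\ge k}\lambda_it_iu_iu_i^t\le\lambda_kS_k,\qquad a_k^tS_k'a_k=\lambda_k\,a_k^tS_ka_k. \tag{2.5}$$

Hence $a_k$ is still the first maximizer, and induction applies.

For (ii), the Cauchy–Binet formula gives $|B_kS'B_k^t|\le\lambda_1\cdots\lambda_k|B_kSB_k^t|$ for every $B$, with equality if $B=A$ or $k=p$. Thus $v(B,S')-v(B,S)\le v(A,S')-v(A,S)$, and $A$ is still the first maximizer. □

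For a compact set $\mathcal V$ spanning $\mathbb R^p$, the *greedy rule over $\mathcal V$* chooses $a_k\in\mathcal V$ to maximize $a^tS_ka$. Since $t_k\ge a_{k+1}^tS_ka_{k+1}\ge t_{k+1}$, its pivots satisfy

$$t_1\ge\dots\ge t_p>0. \tag{2.6}$$

The main examples are as follows.

- The coordinate vectors give complete pivoting.
- The unit sphere gives the spectral decomposition, and $\delta^{JS}_{\hat A}$ is then the Stein–Dey–Srinivasan estimator.
- Unit vectors with at most $s$ nonzero entries, or with nonnegative entries, give sparse or nonnegative principal components with Schur complement deflation [11].

**Lemma 2.2.** *Let $\mathcal V$ be compact and span $\mathbb R^p$. For almost every $S$, the quantities $t_k$ and $t_ku_ku_k^t$ of the greedy rule over $\mathcal V$ do not depend on the choice of maximizers. The rule is weakly stable.*

**Proof.** Null sets do not depend on $\Sigma$, so take $\Sigma=I$. Choose finite spanning sets $\mathcal V_1\subset\mathcal V_2\subset\cdots$ whose union is dense in $\mathcal V$. Mark the quantities of their greedy rules by a superscript $N$.

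We show by induction that, almost surely, $S_k$ is uniquely determined and $S_k^N\to S_k$. This is trivial for $k=1$. Assume it for some $k\le p$. Let $P_k^N$ and $P_k$ be the orthogonal projections onto the ranges of $S_k^N$ and $S_k$. All these ranks equal $p-k+1$, so $P_k^N\to P_k$ almost surely. Let $W=Z^tZ$, where $Z$ is an $(n-k+1)\times p$ standard normal matrix independent of $S$. Fix $\eta>0$ and put $\epsilon=\Pr(W\le\eta I)>0$.

Eliminate along a fixed linearly independent list $a_1,\dots,a_{k-1}\in\mathcal V_N$, and let $P$ project onto its orthogonal complement. By the usual decomposition of a Wishart matrix, the residual matrix $Y$ is independent of $(t_i,u_i)_{i<k}$ and has the law $\omega$ of $PWP$. Given $(t_i,u_i)_{i<k}$, the greedy rule over $\mathcal V_N$ begins with this list exactly when $Y$ lies in a certain set $C$. For $j<k$,

$$a^tS_ja=\sum_{j\le i<k}t_i(a^tu_i)^2+a^tYa,\qquad Ya_j=0.$$

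So if $Y\in C$, every smaller positive semidefinite matrix with the same range also lies in $C$. Moreover, $S>\eta I$ implies $Y\ge\eta P$. Thus either $C$ contains no point at which $S>\eta I$, or $\omega(C)\ge\epsilon$. In both cases, for $g\ge0$,

$$\int_Cg(P,Y)1\{S>\eta I\}\,d\omega\le\epsilon^{-1}\omega(C)\int g(P,Y)\,d\omega.$$

Integrating and summing over the lists gives

$$E[g(P_k^N,S_k^N)1\{S>\eta I\}]\le\epsilon^{-1}E[g(P_k^N,P_k^NWP_k^N)]. \tag{2.7}$$

For bounded continuous $g$, we may let $N\to\infty$. The result is an inequality between two finite Borel measures. Hence (2.7), without the superscripts, holds for all Borel $g\ge0$.

For fixed $P$, the function $Y\mapsto\max_{a\in\mathcal V}a^tYa$ is convex on the symmetric matrices with $Y=PYP$. Every maximizer $a$ supplies a subgradient $Paa^tP$. A convex function is differentiable almost everywhere, and $PWP$ has a density on this space because $n\ge p$. So for $Y=PWP$, the vector $Pa$ is almost surely unique up to sign.

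The set of pairs $(P,Y)$ where this uniqueness fails is Borel, by compactness of $\mathcal V$. Apply the limit of (2.7) to its indicator and let $\eta\downarrow0$. It follows that $P_ka_k$ is almost surely unique up to sign, so $t_k$ and $S_{k+1}$ are unique. Every cluster point of $a_k^N$ maximizes $a^tS_ka$ over $\mathcal V$. By (2.1), $t_k^N\to t_k$ and $S_{k+1}^N\to S_{k+1}$, which completes the induction. □

## 3. Minimaxity of the pivoted estimators

Define

$$b_i=t_i\,u_i^t\Sigma^{-1}u_i,\qquad \tau_k=\sum_{i\le k}b_i,\qquad M_k=\sum_{i\le k}m_i=np-(n-k)(p-k).$$

For every rule, $\tau_p=\operatorname{tr}\Sigma^{-1}S$. For a *fixed* $A$, the transformation from $ASA^t$ to $(T_0,T_1)$ has Jacobian $\prod_it_i^{p-i}$. As in [16, (2.2)], the density of $(T_0,T_1)$ is therefore proportional to

$$\prod_{i=1}^pt_i^{m_i/2-1}\exp\big(-\tfrac12t_i\,u_i^t\Sigma^{-1}u_i\big). \tag{3.1}$$

The $u_i$ are functions of $T_1$. Hence, given $T_1$, the $b_i$ are independent $\chi^2_{m_i}$ variables.

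Let $\mathcal G$ be the class of bounded $C^1$ functions $g$ on $(0,\infty)^p$ for which every $t_i\,\partial g/\partial t_i$ is bounded. For a given rule and $g\in\mathcal G$, put

$$\Lambda_k(g)=E\Big[(\tau_k-M_k)g(t)-2\sum_{i\le k}t_i\frac{\partial g}{\partial t_i}(t)\Big].$$

Without selection, $\Lambda_k$ vanishes by the chi-square identity. The next lemma shows what remains of that identity after selection.

**Lemma 3.1.** *Let the rule be weakly stable and let $g\in\mathcal G$. Then $\Lambda_p(g)=0$. If $g(t)\ge0$ almost surely, then $\Lambda_k(g)\ge0$ for every $k$.*

**Proof.** First let the rule be stable, and fix one of its values $A$. Eliminate along $A$, and condition on

$$T_1,\qquad b_1/\tau_k,\dots,b_k/\tau_k,\qquad b_{k+1},\dots,b_p.$$

By (3.1), the remaining variable $x=\tau_k$ has the $\chi^2_{M_k}$ density $f$. Increasing $x$ multiplies $t_1,\dots,t_k$ by a common factor greater than one, and leaves $T_1$ and the other pivots unchanged. By (2.3), the set of $x$ for which $\hat A(S)=A$ is therefore an interval from some $c\in[0,\infty]$ to $\infty$.

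Regard $g$ as a function of $x$. Then $xg'(x)=\sum_{i\le k}t_i\,\partial g/\partial t_i$. Since $(x-M_k)f(x)=-2\{xf(x)\}'$,

$$\int_c^\infty\{(x-M_k)g(x)-2xg'(x)\}f(x)\,dx=2cf(c)g(c), \tag{3.2}$$

where the right side is zero for $c=0$ and $c=\infty$. This is nonnegative if $g\ge0$ everywhere. For $k=p$, only $c=0$ and $c=\infty$ occur, because (2.3) includes invariance under multiplication of $S$ by any positive constant. Taking expectations and summing over $A$ gives $\Lambda_p(g)=0$, and gives $\Lambda_k(g)\ge0$ for everywhere nonnegative $g$.

The integrand of $\Lambda_k(g)$ is continuous in $(t,b)$. It is bounded by a multiple of $1+\operatorname{tr}\Sigma^{-1}S$ that does not depend on the rule. Dominated convergence extends both conclusions to weakly stable rules.

Finally, suppose only that $g(t)\ge0$ almost surely. For $\epsilon>0$, take a smooth $\zeta\ge0$ with $\zeta(x)=x$ for $x\ge\epsilon/2$. Then $\Lambda_k(g+\epsilon)=\Lambda_k(\zeta(g+\epsilon))\ge0$. Let $\epsilon\downarrow0$. □

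For functions $\psi_i\in\mathcal G$ bounded below by a positive constant, set

$$\Delta_\psi(t)=\sum_{i=1}^p\Big\{m_i\psi_i-\log(m_i\psi_i)-1+2t_i\frac{\partial\psi_i}{\partial t_i}\Big\}.$$

For a fixed order, this is an unbiased estimate of the risk of $\delta^\psi$ minus $R_0$. We can now state the main result.

**Theorem 3.1.** *Let $n\ge p\ge2$, let $\hat A$ be weakly stable, and let $\psi_i\in\mathcal G$ be bounded below by a positive constant. Then*

$$R(\delta^\psi_{\hat A},\Sigma)=R_0+E[\Delta_\psi(t)]-\sum_{k=1}^{p-1}\Lambda_k(\psi_{k+1}-\psi_k), \tag{3.3}$$

*and the following statements hold.*

(i) *If $\psi_1(t)\le\dots\le\psi_p(t)$ and $\Delta_\psi(t)\le0$ almost surely, then $\delta^\psi_{\hat A}$ is minimax. In particular, $\delta^{JS}_{\hat A}$ is minimax.*

(ii) *For the greedy rule over any compact spanning set, and for every rule in Lemma 2.1(i),*

$$R(\delta^{JS}_{\hat A},\Sigma)<R_0\quad\text{for every }\Sigma.$$

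**Proof.** By (2.2), $\operatorname{tr}\Sigma^{-1}\delta^\psi_{\hat A}=\sum_i\psi_ib_i$ and $|\delta^\psi_{\hat A}|=|S|\prod_i\psi_i$. Also $E\log|\Sigma^{-1}S|=\sum_iE\log\chi^2_{n-i+1}$. With $\Lambda_0=0$, it follows that

$$R(\delta^\psi_{\hat A},\Sigma)-R_0=E\sum_i\{\psi_ib_i-\log(m_i\psi_i)-1\}=E[\Delta_\psi]+\sum_i\{\Lambda_i(\psi_i)-\Lambda_{i-1}(\psi_i)\}.$$

Summation by parts and $\Lambda_p=0$ give (3.3). Lemma 3.1 then gives (i). Taking $\psi_i=d_i$, we obtain

$$R_0-R(\delta^{JS}_{\hat A},\Sigma)=\sum_{k=1}^{p-1}(d_{k+1}-d_k)\Lambda_k(1), \tag{3.4}$$

in which every term is nonnegative.

For (ii), there is a constant $\kappa>0$ with $t_1/(t_1+t_2)\ge\kappa$. This follows from (2.6), or from $w_1(a_1)t_1\ge w_1(a_2)t_2$ in the weighted case. Let $g=\{t_2/(t_1+t_2)\}^r$ with $2r\kappa\ge m_1$. Then $g\in\mathcal G$ and $0<g<1$. Applying Lemma 3.1 to $1-g$ gives

$$\Lambda_1(1)\ge\Lambda_1(g)=E\Big[g\Big(b_1-m_1+\frac{2rt_1}{t_1+t_2}\Big)\Big]\ge E[gb_1]>0.\qquad\square$$

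Part (i) carries fixed-order solutions of the inequality $\Delta_\psi\le0$ over to every weakly stable rule, provided that they are regular as stated and their multipliers are ordered. By part (ii) and Lemma 2.2, complete pivoting gives a minimax estimator that is almost surely equivariant under permutations. It needs only $O(p^3)$ arithmetic operations and comparisons.

The direction of the selection is essential. For $\beta\in\mathbb R$, choose the $k$th variable among those not yet used, with probabilities proportional to $\{(S_k)_{jj}\}^\beta$. For $\beta=\infty$ choose the largest residual variance, and for $\beta=-\infty$ choose the smallest. The case $\beta=1$ is the randomly pivoted Cholesky decomposition [3]. Let $\delta_\beta$ be the resulting, possibly randomized, estimator $\sum_id_it_iu_iu_i^t$. By convexity of the loss, randomization does not change the minimax value.

**Theorem 3.2.** *For every $\Sigma$, the risk of $\delta_\beta$ is less than, equal to or greater than $R_0$ according as $\beta>0$, $\beta=0$ or $\beta<0$. Thus $\delta_\beta$ is minimax if and only if $\beta\ge0$.*

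**Proof.** For $\beta=0$ the order is independent of $S$, so the risk is $R_0$. For finite $\beta\ne0$, take independent standard Gumbel variables $\xi_{kj}$, independent of $S$. The random choice can be made by maximizing $\beta\log(S_k)_{jj}+\xi_{kj}$ over the unused $j$. Condition on the $\xi_{kj}$, and give the $j$th coordinate vector the weight $w_k=\exp(\xi_{kj}/\beta)$. For $\beta=\pm\infty$, take all weights equal to one.

If $\beta>0$, the conditional rule is that of Lemma 2.1(i), and Theorem 3.1(ii) applies.

If $\beta<0$, the rule minimizes the weighted residual variance among the unused variables. Reversing the inequality in (2.5) shows that (2.3) now holds for $\lambda_1\le\dots\le\lambda_p$. The interval in (3.2) then runs from $0$ to $c$, and the integral for $g=1$ equals $-2cf(c)$. Hence $\Lambda_k(1)\le0$ for all $k$.

Now take $k=1$ and write $\ell=(T_1)_{21}$, so that $a_2^tSa_2=t_1\ell^2+t_2$. If $w_1(a_2)\ell^2<w_1(a_1)$, then $a_1$ is not selected for large $t_1$, so $c<\infty$. This condition holds for every order when $S$ is near $I$. For some order, therefore, $0<c<\infty$ with positive probability, and $\Lambda_1(1)<0$. Formula (3.4) holds for every rule, since $E\tau_p=np$, and it gives the conclusion. □

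The dominance extends beyond the mean of the loss.

**Theorem 3.3.** *Let $\hat A$ be weakly stable. For every real $\theta\ne0$ and every $\Sigma$, the risk of $\delta^{JS}_{\hat A}$ under the loss $(e^{\theta L}-1)/\theta$ is at most that of $\delta^{JS}$.*

**Proof.** For every rule, $e^{\theta L}=c_\theta|\Sigma^{-1}S|^{-\theta}\exp(\theta\sum_id_ib_i)$, with the same constant $c_\theta$. If $\theta\ge m_p/2$, then (3.1) shows that the risk of $\delta^{JS}$ is infinite. Otherwise put $\lambda_i=1-2\theta d_i>0$.

Let the rule be stable. Fix $A$ and $T_1$, and let $B$ be the set of $t$ for which $\hat A(S)=A$. Since $|S|$ is proportional to $\prod_it_i$, the substitution $t_i'=\lambda_it_i$ in (3.1) gives

$$E[e^{\theta L}1\{t\in B\}\mid T_1]=c_\theta\prod_i\lambda_i^{\theta-m_i/2}\;E[|\Sigma^{-1}S|^{-\theta}1\{t\in\lambda B\}\mid T_1],$$

where $\lambda B$ is the coordinatewise product. If $\theta>0$, then $\lambda_i$ decreases in $i$, so $\lambda B\subset B$. If $\theta<0$, then $\lambda_i^{-1}$ decreases in $i$, so $\lambda B\supset B$. Integrating and summing over $A$ shows that

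$$E[e^{\theta L}]\le c_\theta\prod_i\lambda_i^{\theta-m_i/2}\,E|\Sigma^{-1}S|^{-\theta}$$

for $\theta>0$, with the reverse inequality for $\theta<0$. Equality holds for the constant rule. For weakly stable rules, use Fatou's lemma when $\theta>0$ and bounded convergence when $\theta<0$. □

## 4. Further improvement and the size of the gain

The gain from pivoting can be combined with shrinkage of the logarithms of the pivots. The correction below has the form used for eigenvalues by Dey and Srinivasan [4].

**Theorem 4.1.** *Let $p\ge3$, and let $\hat A$ be the greedy rule over a compact spanning set. Put $y_i=\log t_i$ and*

$$\psi_i(t)=d_i-\frac{c\,y_i}{1+\|y\|^2},\qquad 0<c\le\frac{2(p-2)}{m_1^2}.$$

*Then $R(\delta^\psi_{\hat A},\Sigma)<R(\delta^{JS}_{\hat A},\Sigma)<R_0$ for every $\Sigma$.*

**Proof.** Write $h_i=\psi_i-d_i$. Then $h_i\in\mathcal G$ and $|m_ih_i|\le m_1c/2<1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,

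$$\Delta_\psi\le\sum_i\Big(m_i^2h_i^2+2\frac{\partial h_i}{\partial y_i}\Big)\le\frac{\{m_1^2c^2-2c(p-2)\}\|y\|^2-2cp}{(1+\|y\|^2)^2}<0.$$

By (2.6), $h_1(t)\le\dots\le h_p(t)$. Hence (3.3), (3.4) and Lemma 3.1 give

$$R(\delta^\psi_{\hat A},\Sigma)-R(\delta^{JS}_{\hat A},\Sigma)=E[\Delta_\psi]-\sum_{k<p}\Lambda_k(h_{k+1}-h_k)<0.\qquad\square$$

We next compare complete pivoting with all $\mathcal T^{(1)}$-invariant estimators. With $A=I$, these have the form $T_1G(T_0)T_1^t$, where the positive definite matrix $G(T_0)$ need not be diagonal [16].

**Theorem 4.2.** *Let $n\ge p\ge2$.*

(i) *Every $\mathcal T^{(1)}$-invariant estimator $\delta$ satisfies, at every $\Sigma$,*

$$R_0-R(\delta,\Sigma)\le\sum_i2/m_i\le2+\log(2p-1).$$

(ii) *There is an absolute constant $c_0>0$ such that complete pivoting satisfies*

$$R_0-R(\delta_\infty,\sigma^2I)\ge c_0\,p^2/n^{3/2}\quad\text{for every }\sigma^2>0.$$

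**Proof.** (i) Let $\Sigma=\Gamma_1\operatorname{diag}(\gamma_1,\dots,\gamma_p)\Gamma_1^t$ with $\Gamma_1\in\mathcal T^{(1)}$. By (3.1), $t_i/\gamma_i\sim\chi^2_{n-i+1}$. Given $T_0$, the entries $(\Gamma_1^{-1}T_1)_{ji}$ with $j>i$ are independent $N(0,\gamma_j/t_i)$ variables. Thus

$$K:=E[T_1^t\Sigma^{-1}T_1\mid T_0]=\operatorname{diag}\{1/\gamma_i+(p-i)/t_i\}.$$

The conditional risk equals $\operatorname{tr}KG-\log|G|+\log|\Sigma|-p$, which is at least $\log|K|+\log|\Sigma|$. Consequently,

$$R_0-R(\delta,\Sigma)\le\sum_i\{\log m_i-E\log(\chi^2_{n-i+1}+p-i)\}\le\sum_i\{\log m_i-E\log\chi^2_{m_i}\}.$$

The second step is Jensen's inequality for an independent $\chi^2_{p-i}$ summand. The digamma function is at least $\log x-1/x$, so the last sum is at most $\sum_i2/m_i$. The final bound follows from $m_i\ge2(p-i)+1$.

(ii) By scale invariance, take $\sigma^2=1$. Write $S=X^tX$ with $X$ an $n\times p$ standard normal matrix, and put $n_k=n-k+1$. The entry $(S_k)_{jj}$ is the squared length of column $j$ after the first $k-1$ selected columns have been projected out.

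Condition on all the lengths up to step $k$ and on the residual directions selected before step $k$. The directions of the remaining residuals are then independent and uniform in a space of dimension $n_k$. This is true for $k=1$. It persists because the choice at step $k$ uses only the lengths. Projecting out the chosen direction multiplies the other squared lengths by independent $\operatorname{Beta}(n_{k+1}/2,1/2)$ variables, and leaves independent uniform directions.

This description has two consequences. First, $E\operatorname{tr}S_{k+1}=(n_{k+1}/n_k)E[\operatorname{tr}S_k-t_k]$. Since $\tau_k=\operatorname{tr}S-\operatorname{tr}S_{k+1}$, we obtain

$$\Lambda_k(1)=(n-k)\sum_{i\le k}\Big(\frac{Et_i}{n_i}-1\Big). \tag{4.1}$$

Second, continue the beta multiplications for columns that have already been selected, using additional independent variables. At step $i$ this gives $p$ independent $\chi^2_{n_i}$ variables. The pivot $t_i$ is the largest after $i-1$ of them have been removed, so it is at least the $i$th largest of them.

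Let $F$ be the distribution function of $\chi^2_{n_i}$. It is log-concave, so $y\mapsto F^{-1}(e^y)$ is convex. For $i<p$, the $i$th largest $U$ of $p$ independent uniform variables satisfies

$$E\log U=-\sum_{j=p-i+1}^pj^{-1}\ge\log(1-i/p).$$

Jensen's inequality therefore gives $Et_i\ge F^{-1}(1-i/p)$.

By the central limit theorem, there is $\epsilon\in(0,1/2]$ with $\Pr(\chi^2_r\ge r+\sqrt r)\ge\epsilon$ for all integers $r\ge1$. So $Et_i\ge n_i+\sqrt{n_i}$ for $i\le\epsilon p$. By (4.1), $\Lambda_k(1)\ge k\sqrt n/2$ for $k\le\epsilon p$. Also $d_{k+1}-d_k\ge1/(2n^2)$. If $\epsilon p\ge1$, the gain (3.4) is thus at least

$$\frac1{4n^{3/2}}\sum_{k\le\epsilon p}k\ge\frac{\epsilon^2p^2}{16\,n^{3/2}}.$$

If $\epsilon p<1$, use instead

$$Et_1-n\ge\tfrac12E|S_{11}-S_{22}|\ge\tfrac12E|S_{11}-n|\ge\tfrac12\epsilon\sqrt n.$$

Then $\Lambda_1(1)\ge\epsilon\sqrt n/4$, and the gain is at least $\epsilon/(8n^{3/2})$. In both cases $c_0=\epsilon^3/8$ suffices. □

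When $n/p$ stays bounded, reordering alone therefore gains at least a constant times $\sqrt p$ at $\Sigma=\sigma^2I$. The whole commutator-invariant class gains at most $O(\log p)$.

## 5. Improved confidence regions

Measure the size of a region by the invariant volume $\nu(d\Sigma)=|\Sigma|^{-(p+1)/2}d\Sigma$. For nonsingular $A$, define

$$\begin{aligned}Q(A,S,\Sigma)&=\operatorname{tr}\Sigma^{-1}S-\sum_im_i\log\frac{t_i(A,S)}{t_i(A,\Sigma)}\\&=\operatorname{tr}\Sigma^{-1}S-n\log|\Sigma^{-1}S|-v(A,S)+v(A,\Sigma).\end{aligned} \tag{5.1}$$

For fixed $A$, write $A\Sigma A^t=\Theta\Theta^t$ and $ASA^t=\Theta ZZ^t\Theta^t$ with $\Theta,Z\in\mathcal T^+$. Then $Z=(z_{ij})$ is the Cholesky factor of a $W_p(n,I)$ matrix, and

$$Q(A,S,\Sigma)=\sum_{i>j}z_{ij}^2+\sum_i(z_{ii}^2-m_i\log z_{ii}^2). \tag{5.2}$$

This has a continuous distribution that depends on neither $A$ nor $\Sigma$. For $0<\alpha<1$, let $q$ be its $(1-\alpha)$-quantile, and put

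$$C_A(S)=\{\Sigma:Q(A,S,\Sigma)\le q\}.$$

Call a jointly measurable region *minimax* if it minimizes $\sup_\Sigma E[\nu(C(S))]$ among regions with coverage at least $1-\alpha$ everywhere. The next lemma follows the standard theory of invariant confidence sets [6]. We include its proof for completeness.

**Lemma 5.1.** *The volume $\nu(C_A(S))$ is a finite constant $\nu_0$. For each $S$, the Lebesgue volume of $C_A(S)$ is also the same for all $A$. The region $C_I$ is minimax, and in particular has the smallest $\nu$-volume among $\mathcal T^+$-invariant regions of level $1-\alpha$.*

**Proof.** Let $B=A^{-1}T_1T_0^{1/2}$. Then $Q(A,S,B\Xi B^t)=Q(I,I,\Xi)$, so $C_A(S)=BC_I(I)B^t$. The map $\Xi\mapsto B\Xi B^t$ preserves $\nu$ and multiplies Lebesgue volume by $|S|^{(p+1)/2}$.

Now put $\Xi=Z^{-1}(Z^{-1})^t$. The density of $Z$ is proportional to $\prod_iz_{ii}^{n-i}e^{-\operatorname{tr}ZZ^t/2}$. For $V=Z^{-1}$, we have $dZ=\prod_iv_{ii}^{-(p+1)}dV$ and $\nu(d\Xi)=2^p\prod_iv_{ii}^{-i}dV$. So the $\nu$-density of $\Xi$ is proportional to $e^{-Q(I,I,\Xi)/2}$. Let $\kappa>0$ be its value where $Q=q$. Then $\nu_0\le1/\kappa$, and for every Borel set $D$,

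$$\Pr(\Xi\in D)\le1-\alpha+\kappa\{\nu(D)-\nu_0\}. \tag{5.3}$$

The solvable group $\mathcal T^+$ is amenable. Hence there are random elements $\Theta_N$ such that, for each $z\in\mathcal T^+$, the total variation distance between the laws of $\Theta_Nz$ and $\Theta_N$ tends to zero [2]. Take $\Theta_N$ independent of $Z$, and set $\Sigma=\Theta_N\Theta_N^t$, $T=\Theta_NZ$ and $S=TT^t$. By bounded convergence, the law of $(T,Z)$ is within $o(1)$ in total variation of the product of its marginals.

Since $\Sigma=T\Xi T^t$, inequality (5.3) shows that every region $C$ of level $1-\alpha$ satisfies

$$1-\alpha\le\Pr\{\Sigma\in C(S)\}\le1-\alpha+\kappa\{E[\nu(C(S))]-\nu_0\}+o(1).$$

Its maximum expected volume is therefore at least $\nu_0$. Invariant regions have constant $\nu$-volume, which gives the last assertion. □

**Theorem 5.1.** *Let $n\ge p\ge2$ and $0<\alpha<1$. Let $\mathcal A$ be a compact set of nonsingular matrices, and let $\hat A(S)$ be a measurable maximizer of $v(A,S)$ over $\mathcal A$. Then $C_{\hat A(S)}(S)$ has the same invariant and Lebesgue volumes as $C_I(S)$, and its coverage is at least $1-\alpha$ for every $\Sigma$. It is therefore minimax.*

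*If $\mathcal A$ is the orthogonal group, one may take $\hat A=H^t$, where $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$ with $H$ orthogonal and $l_1\ge\dots\ge l_p$. The resulting region*

$$\Big\{\Sigma:\ \operatorname{tr}\Sigma^{-1}S-\sum_im_i\log\frac{l_i}{t_i(H^t,\Sigma)}\le q\Big\}$$

*has coverage strictly greater than $1-\alpha$ for every $\Sigma$.*

**Proof.** Lemma 5.1 gives the statements on volume. Fix $\Sigma$, and let the nonrandom matrix $A^*$ maximize $v(A,\Sigma)$ over $\mathcal A$. The function

$$e(S)=\max_{A\in\mathcal A}v(A,S)-v(A^*,S)$$

is continuous and nonnegative. Since $v(\hat A,\Sigma)\le v(A^*,\Sigma)$, formula (5.1) gives, for every $S$,

$$Q(\hat A,S,\Sigma)\le Q(A^*,S,\Sigma)-e(S). \tag{5.4}$$

As $\Pr\{Q(A^*,S,\Sigma)\le q\}=1-\alpha$, the coverage is at least $1-\alpha$.

For orthogonal $A$, we have $|A_kSA_k^t|\le l_1\cdots l_k$, with equality at $A=H^t$. So $H^t$ maximizes (2.4). Likewise we may choose $A^*$ so that $A^*\Sigma A^{*t}$ is diagonal.

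Let $q_0<q$ be the minimum of (5.2). In the coordinates $Z$ belonging to $A^*$, consider the point with $z_{ii}^2=m_i$, $z_{21}=(q-q_0)^{1/2}$, and all other entries zero. At this point $Q(A^*,S,\Sigma)=q$. The first row of $A^*$ is not an eigenvector of $S$ there, so $e(S)>0$. Increasing $z_{21}$ slightly, we find a nonempty open set on which

$$q<Q(A^*,S,\Sigma)<q+e(S).$$

By (5.4), on this set the pivoted region covers $\Sigma$ while $C_{A^*}$ does not. The set has positive probability. □

The best triangular-invariant confidence region is thus inadmissible for all $n\ge p\ge2$ and at every level. This is a covariance counterpart of the improvement of normal confidence spheres by Hwang and Casella [7].

## 6. Concluding remarks

The proof of Theorem 3.1 uses neither orthogonality nor continuity of the selected basis. The Stein–Dey–Srinivasan dominance and the dominance from complete pivoting both come from the truncation in (3.2). We do not claim that complete pivoting dominates the Stein–Dey–Srinivasan estimator. The results for sparse and nonnegative components assume exact maximization at each step.

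Three questions remain open here.

1. Theorem 3.3 orders all exponential moments of the loss. Is the loss under complete pivoting in fact stochastically smaller than that of $\delta^{JS}$?
2. Theorem 5.1 requires a global maximizer of $v$. Does its coverage inequality also hold for complete pivoting?
3. We have assumed $n\ge p$. Can the method give dominance results for positive definite pivoted estimators when $n<p$, such as the one in [1]?
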